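# Regret Minimization and Quadratic Variation in Adversarial MDPs with Changing Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret minimization in a Markov decision process is intractable when both the losses and the transitions are arbitrary. Existing efficient algorithms therefore pay for the total amount by which the transitions move. We show that it suffices to pay for the *squares* of the movements. Let $\Gamma$ be the quadratic variation of the transition sequence in Hellinger distance. Given a bound on $\Gamma$, our algorithm runs in polynomial time and has regret $\widetilde O(\sqrt{T(1+\Gamma)})$ over $T$ episodes, up to factors polynomial in the size of the MDP. The losses are adversarial, the transitions are unknown, and the feedback is bandit. In particular, regret $\widetilde O(\sqrt T)$ remains attainable when the dynamics diffuse a constant distance, where restarting existing algorithms gives $T^{3/4}$. We also prove that squares are the limit. Unless $\mathsf{NP}=\mathsf{RP}$, our rate is optimal among polynomial-time learners, and under bounded $p$-variation with $p\ge2$ the optimal regret exponent is $1-1/p$.

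## 1 Introduction

Online Markov decision processes (MDPs; Even-Dar et al., 2009) model an agent whose losses are chosen by an adversary. When the transitions are fixed, efficient algorithms attain $\widetilde O(\sqrt T)$ regret, even if the agent does not know the transitions and sees only its own trajectories (Jin et al., 2020). When the transitions are also arbitrary, the problem is hard both computationally and statistically (Abbasi-Yadkori et al., 2013; Tian et al., 2021).

Work between these extremes mostly uses one of two measures. The *corruption* $C$ is the total distance of the transitions from one fixed kernel, and Jin et al. (2023) obtain regret $\widetilde O(\sqrt T+C)$. The *variation budget* $\Delta$ is the total distance between consecutive kernels, and restarting their algorithm gives $\widetilde O(\sqrt T+\Delta^{1/3}T^{2/3})$.

Both measures charge a small fluctuation in proportion to its size. Suppose, for example, that the parameters of the dynamics follow a random walk with steps of size $T^{-1/2}$. The dynamics then travel only a constant distance, yet $C=\Theta(T)$ and $\Delta=\Theta(\sqrt T)$. Even restarts tuned to this example give only $T^{3/4}$. This raises the following question.

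> ***How rough can the changes in the transitions be before efficient learning with $\sqrt T$ regret becomes impossible?***

We show that the threshold is bounded *quadratic* variation. This quantity, denoted $\Gamma$, is the largest sum of squared Hellinger distances along a subsequence of episodes. It never exceeds $\Delta$, and it is $\widetilde O(1)$ in the example above.

Our algorithm runs a separate learner at each decision point. As Erez et al. (2023) observed, changing transitions turn the objective of each such learner into a regret with unknown weights, namely the visitation probabilities of the comparator. The proof has three further ingredients.

First, a learner whose regret on every interval scales with the standard deviation of its estimates pays only for the quadratic variation of the weights. An exploration bonus cancels the variance of the estimates.

Second, such a learner changes its policy quickly, and its importance weights come from an inaccurate model. We absorb the resulting error into the unknown weights. To first order, the error combines fast quantities that the learner knows with coefficients that depend only on the true transitions. Controlling the regret weighted by each known quantity leaves only a second-order error.

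Third, a rare transition can change by a large factor while contributing little to $\Gamma$, which spoils the data collected after it. The agent therefore carries a label that bounds the rarity of the transitions it has taken, and learns separately for each label.

### 1.1 Summary of contributions

We consider tabular episodic MDPs with adversarial losses, unknown changing transitions and bandit feedback. Factors polynomial in the size of the MDP are omitted here.

- We give a polynomial-time algorithm with regret $\widetilde O(\sqrt{T(1+\Gamma)})$ (Theorem 1). The comparator may also change, in which case its quadratic variation is added to $\Gamma$. The best rate we can extract from earlier efficient algorithms is $\sqrt T+T^{3/4}\Gamma^{1/4}$.
- For random-walk dynamics with step size $\nu$, the regret is $\widetilde O(\sqrt T+\nu T)$. For $p$-variation $\mathrm{Var}_p$ with $p\ge 2$, it is $\widetilde O(\sqrt T+T^{1-1/p}\mathrm{Var}_p^{1/p})$ (Corollary 1).
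- Unless $\mathsf{NP}=\mathsf{RP}$, the last rate cannot be improved by any power of $T$ in polynomial time. This holds for every $p\ge2$, even with full information (Theorem 2).

The adversary is oblivious, and tuning requires an upper bound on $\Gamma$. We have not optimized the polynomial factors.

### 1.2 Related work

**Adversarial MDPs.** For fixed unknown transitions and bandit feedback, $\sqrt T$ regret is due to Jin et al. (2020), and to Luo et al. (2021) for policy optimization. Li and Tsuchiya (2026) and Zhang (2026) obtain the optimal leading term. The closest result to ours is that of Jin et al. (2023). Restarting their algorithm every $n$ episodes gives $T/\sqrt n+\sqrt{nT\Gamma}$, which yields the rate quoted above. Their bound is better than ours when a few isolated episodes are corrupted. Wang et al. (2026) and Schlisselberg et al. (2026) allow arbitrary transitions at all or some steps, at a cost exponential in the number of such steps.

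**Non-stationary MDPs.** Against the optimal policy of each episode, the minimax rate is $\Delta^{1/3}T^{2/3}$, where the budget must also cover the losses (Mao et al., 2021; Wei and Luo, 2021). That comparator can have large variation, so this does not conflict with our bound. Zhong et al. (2021) and Radanovic et al. (2019) study policy optimization with drifting transitions and fully observed losses. Erez et al. (2023) assume exact action values and bound the weighted regret of mirror descent through the total variation of the weights.

**Hardness results.** Abbasi-Yadkori et al. (2013) reduce from agnostic parity learning, and Liu et al. (2022) prove NP-hardness for adversarial opponents in Markov games. These constructions make constant-size changes in the dynamics. Ours is in the spirit of the latter, but uses arbitrarily small changes.

**Online learning tools.** Our local learner combines the Prod update (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), a grid of learning rates (Koolen and van Erven, 2015), fixed share (Herbster and Warmuth, 1998) and time selection functions (Blum and Mansour, 2007). Luo and Schapire (2015) pass from interval regret to changing comparators by decomposing weights into intervals. Zhang et al. (2023) and Jacobsen and Orabona (2024) use multiscale measures of comparator variation under full information. Our multiplicative bonus resembles the contraction of Cassel and Rosenberg (2024).

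## 2 Preliminaries

### 2.1 Problem setup

**Markov decision processes.** There are $S$ states, partitioned into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and $A$ actions. Episode $t\in[T]$ has a loss function $\ell_t$ with values in $[0,1]$ and a kernel $P_t$ leading from each layer to the next. The sequence $(P_t,\ell_t)_{t\le T}$ is fixed in advance and unknown to the learner. We assume $T\ge2$.

**Interaction protocol.** In each episode the learner starts at $s_1$ and takes $H$ actions, observing the states it visits. Its actions may depend on the entire history. At the end of the episode it observes the $H$ losses on its trajectory.

**Learning objective.** Let $\mathcal L_t(\pi)$ be the expected total loss of a policy $\pi$ in episode $t$, and let $\pi_t$ be the learner's policy. The regret against a fixed sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of Markov policies is
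$$\mathrm{Reg}_T(\sigma)=\mathbb E\sum_{t=1}^T\big(\mathcal L_t(\pi_t)-\mathcal L_t(\sigma_t)\big).$$
The *static regret* is its maximum over constant sequences.

**Measures of change.** For nonnegative vectors, let $D(u,u')=\sum_i(\sqrt{u_i}-\sqrt{u'_i})^2$. For kernels and policies, $D$ denotes the maximum of this quantity over corresponding rows. For a sequence $u$ of any of these objects, define
$$\mathrm{Var}_p(u)=\max_{m,\ t_0<\dots<t_m}\ \sum_{i=1}^m D(u_{t_{i-1}},u_{t_i})^{p/2},\qquad \Gamma(u)=\mathrm{Var}_2(u).$$
Since $D(u,u')\le\|u-u'\|_1$, we have
$$\Gamma(P)\le\Delta:=\sum_{t<T}\max_{s,a}\|P_{t+1}(\cdot\mid s,a)-P_t(\cdot\mid s,a)\|_1.$$

**Additional notation.** An *edge* $e=(s,a,s')$ has source $(s,a)$, head $s'$ and probability $P_t(e)=P_t(s'\mid s,a)$. We add an initial edge $e_1$ with head $s_1$ and probability one, whose source is visited once per episode. The edge set $E$ then has size at most $S^2A$. The notation $\widetilde O$ hides absolute constants and powers of $\log(SAT)$.

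### 2.2 The labeled MDP

Let $J=\lceil\log_2T\rceil$. A *node* $x=(e,j)$ consists of an edge and a label $j\in\{0,\dots,J\}$. Its layer is that of the head of $e$. Episodes begin at $x_1=(e_1,0)$.

A *move* at $x$ is $b=(a,j')$, where $a$ is an action and $j\le j'\le J$. If $s$ is the head of $e$, the move plays $a$ at $s$ and leads to the node $((s,a,s'),j')$, where $s'$ is the next state. We call $z=(x,b)$ a *pair* and write $\ell_t(z)=\ell_t(s,a)$. Whenever $z$ and $x$ appear together, $x$ is the node of $z$. The set $Z$ of pairs has size $\widetilde O(S^2A^2)$.

A policy in the labeled MDP can be executed in the original one. Under a policy $\pi$ and a kernel $P$, a path $(x_1,b_1,\dots,b_{h-1},x_h)$ with edges $e_1,\dots,e_h$ has probability
$$\prod_{i\le h}P(e_i)\prod_{i<h}\pi(b_i\mid x_i).$$
We use the same formula for substochastic kernels.

## 3 Algorithm and main result

The algorithm has one parameter, an integer $L\in[T]$. Set
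$$B=2H,\qquad \zeta=\frac1{20H},\qquad \iota=\log(2S^2AT^3),\qquad N_0=\lceil4\iota/\zeta^2\rceil,\qquad \beta=132H^2\iota .$$

**The model.** Divide the episodes into consecutive *windows* of length $L$, the last possibly shorter. Let $N_t(e)$ count the traversals of $e$ in the current window before episode $t$. Call $e$ *known* if $N_t(e)\ge N_0$. For a known edge, $\widehat P_t(e)$ is $N_t(e)$ divided by the corresponding number of visits to its source. For other edges, $\widehat P_t(e)=0$.

**Open paths.** A pair $((e,j),(a,j'))$ is *blocked* in episode $t$ if $\widehat P_t(e)<2^{-j'}$. A path is *open* if it contains no blocked pair. Thus, on an open path to a node with label $j$, every edge but the last has estimated probability at least $2^{-j}$.

Let $\rho_t(x)$ and $\widehat\rho_t(x)$ be the total probability of the open paths to $x$ under $(\pi_t,P_t)$ and $(\pi_t,\widehat P_t)$, respectively. Multiplying by $\pi_t(b\mid x)$ defines $\rho_t(z)$ and $\widehat\rho_t(z)$. Let $f_t(x,e)$ be the fraction of $\widehat\rho_t(x)$ carried by paths containing $e$, or zero if $\widehat\rho_t(x)=0$. Expressions with a factor $f_t(x,e)=0$ are read as zero. If $x$ is in layer $h$ and $\widehat\rho_t(x)>0$, then $\sum_e f_t(x,e)=h$.

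**Experts.** Each node has an expert $i=(b,e,\theta,\eta)$ for every combination of

- a move $b$ and an edge $e$;
- a guess $\theta\in\Theta:=\{\exp(k\zeta):k\in\mathbb Z\}\cap[2^{-J-2},2]$ for the probability of $e$;
- a learning rate $\eta$ that is a power of two in $[1/(26HT^2),1]$.

---

**Algorithm 1: Policy Optimization with Edge-Weighted Experts**

Initialize $W_1(x,i)=1$ for all nodes and experts. For $t=1,\dots,T$:

1. Compute $\widehat P_t$ and the blocked pairs.

2. For $h=1,\dots,H$ and each node $x$ in layer $h$, compute $\widehat\rho_t(x)$ and $f_t(x,\cdot)$ from the earlier layers. For $i=(b,e,\theta,\eta)$, set
$$\phi_t(x,e,\theta)=f_t(x,e)\,\mathrm{clip}_{[0,2/h]}\Big(\frac1h+1-\frac{\theta}{\widehat P_t(e)}\Big),\qquad \alpha_t(x,i)=\min\Big\{\eta\,\phi_t(x,e,\theta),\ \frac{\widehat\rho_t(x)}{4B}\Big\}.$$
Let $\pi_t(b\mid x)$ be proportional to the sum of $W_t(x,i)\alpha_t(x,i)$ over the experts with move $b$. If all these sums vanish, let it be uniform.

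3. Set $\lambda_t(z)=1$ if $\widehat\rho_t(z)=0$, and otherwise
$$\lambda_t(z)=\min\Big\{1,\ \frac1{L\widehat\rho_t(z)}+\beta\sum_e\frac{f_t(x,e)}{N_t(e)}\Big\}.$$

4. Play $\pi_t$ and observe the pairs $z_1,\dots,z_H$. Starting from $G_{H+1}=0$, compute
$$Y_h=\begin{cases}2(H-h+1)&\text{if }z_h\text{ is blocked},\\ 1+\ell_t(z_h)+G_{h+1}&\text{otherwise},\end{cases}\qquad G_h=(1-\lambda_t(z_h))Y_h .$$

5. Let $I_t(x)$ indicate that $x$ was reached by an open path, and let $I_t(z)$ indicate that, in addition, the move of $z$ was played. For $z$ in layer $h$, set $\widehat Q_t(z)=0$ if $\lambda_t(z)=1$, and otherwise
$$\widehat Q_t(z)=(1-\lambda_t(z))\Big(\frac{B\,I_t(x)}{\widehat\rho_t(x)}-\frac{(B-Y_h)I_t(z)}{\widehat\rho_t(z)}\Big).$$

6. Set $\widehat r_t(x,b)=\sum_{b'}\pi_t(b'\mid x)\widehat Q_t(x,b')-\widehat Q_t(x,b)$. For each expert $i$ with move $b$, update
$$W_{t+1}(x,i)=W_t(x,i)\big(1+\alpha_t(x,i)\widehat r_t(x,b)\big)+1.$$

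---

The quantities $\widehat\rho_t$ and $f_t$ are computed by forward dynamic programming, so an episode takes $\mathrm{poly}(S,A,H,\log T)$ arithmetic operations. Only the counts are reset between windows.

**Theorem 1.** *For every instance and every comparator sequence $\sigma$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\sigma)=\widetilde O\Big(\frac{H^4S^2A^2T}{L}+H^5S^3A\,L\,\big(1+\Gamma(P)+\Gamma(\sigma)\big)\Big).$$
*In particular, suppose $\Gamma(P)+\Gamma(\sigma)\le\Gamma$, and let $L$ be the integer in $[T]$ nearest to $\sqrt{AT/(HS(1+\Gamma))}$. Then*
$$\mathrm{Reg}_T(\sigma)=\widetilde O\big(H^{9/2}S^{5/2}A^{3/2}\sqrt{T(1+\Gamma)}\big).$$

**Corollary 1.** *With $L$ suitably tuned, and up to the polynomial factor in Theorem 1, the static regret satisfies the following bounds.*

1. *For every $p\ge2$, it is $\widetilde O(\sqrt T+T^{1-1/p}\mathrm{Var}_p(P)^{1/p})$.*
2. *Suppose each row of $P_t$ is a softmax whose logits are martingales with increments bounded by $\nu$, drawn before the interaction. Then it is $\widetilde O(\sqrt T+\nu T)$ in expectation, even if the losses depend on the entire transition sequence.*

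These exponents are optimal for efficient learners.

**Theorem 2.** *Fix $p\ge2$, $\gamma\in[0,1]$ and $c>0$. Suppose a learner runs in time $\mathrm{poly}(S,A,H,T)$ and has static regret at most*
$$\mathrm{poly}(S,A,H)\cdot T^{\,1-(1-\gamma)/p-c}$$
*whenever $\mathrm{Var}_p(P)\le T^\gamma$. Then $\mathsf{NP}=\mathsf{RP}$. This holds even if $(P_t,\ell_t)$ is revealed after each episode.*

The rest of this section proves Theorem 1. Proofs omitted here appear in Appendix A, and Theorem 2 is proved in Appendix B.

### 3.1 Weighted regret and quadratic variation

Our first lemma turns bounds on intervals into a bound for arbitrary nonnegative weights.

**Lemma 1.** *Let $i$ range over a finite set. Suppose $R_t(i)\in\mathbb R$ and $v_t(i)\ge0$ satisfy $\sum_{t\in I}R_t(i)\le\sqrt{\sum_{t\in I}v_t(i)}$ for every $i$ and every interval $I$. Then, for all nonnegative vectors $w_1,\dots,w_T$,*
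$$\sum_{t,i}w_t(i)R_t(i)\le4(J+1)^2\sqrt{\big(\|w_1\|_1+\Gamma(w)\big)\sum_{t,i}w_t(i)v_t(i)} .$$

We apply it to the values associated with the returns $G_h$. For $z$ in layer $h$, define backwards
$$F_t(z)=1+\ell_t(z)+\sum_{x'}P_t(x'\mid z)V_t(x'),$$
$$Q_t(z)=(1-\lambda_t(z))\cdot\begin{cases}2(H-h+1)&\text{if }z\text{ is blocked},\\F_t(z)&\text{otherwise},\end{cases}\qquad V_t(x)=\sum_b\pi_t(b\mid x)Q_t(x,b).$$
The sum in $F_t$ is empty in layer $H$. All these values lie in $[0,B]$. Let $r_t(z)=V_t(x)-Q_t(z)$.

Call $x$ *active* if $\widehat\rho_t(x)>1/L$. Put $\kappa_t(x)=\rho_t(x)/\widehat\rho_t(x)$ for active nodes and $\kappa_t(x)=0$ otherwise. At an inactive node every $\lambda_t(z)$ equals one, so $r_t$ and $\widehat r_t$ vanish.

Let $\overline P_t(e)$ be the average of $P_\tau(e)$ over the earlier episodes $\tau$ of the current window that visited the source of $e$. Let $\chi_t$ be the indicator that
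$$\Big|\frac{\overline P_\tau(e)}{\widehat P_\tau(e)}-1\Big|\le2\sqrt{\frac{\iota}{N_\tau(e)}}\quad\text{for all }\tau\le t\text{ and all edges }e\text{ known in episode }\tau. \tag{1}$$
It is determined before episode $t$ and is nonincreasing in $t$.

**Lemma 2.** *Let $M$ be the largest number of experts at a node, and let $\Lambda=\log(M(T+1))$. For any $(z,e,\theta)$, define*
$$R_t=\mathbb E\big[\chi_t\,\phi_t(x,e,\theta)\,\kappa_t(x)\,r_t(z)\big],\qquad v_t=20B^2L\,\mathbb E\big[\chi_t\,\phi_t(x,e,\theta)\,\kappa_t(x)\,\lambda_t(z)\big].$$
*Then $\sum_{t\in I}R_t\le3\sqrt{\Lambda\sum_{t\in I}v_t}$ for every interval $I$.*

### 3.2 Cancelling the model error

Lemma 2 controls the regret multiplied by the unknown ratio $\kappa_t$. We now remove this factor.

Throughout, $k$ denotes the window containing $t$. Let $\delta_k$ be the largest value of $D(P_\tau,P_{\tau'})$ within window $k$, and let $\mu_k=2\delta_k/\zeta^2$. Choosing a maximizing pair in each window gives
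$$\sum_k\delta_k\le\Gamma(P),\qquad\sum_k\mu_k\le800H^2\Gamma(P). \tag{2}$$
An edge is *steady* in window $k$ if its probability is at least $\delta_k/\zeta^2$ throughout the window. A node $(e,j)$ is *steady* if $e$ is steady and $2^{-j}\ge\mu_k$. Both properties are deterministic.

**Lemma 3.** *We have $\Pr(\chi_T=0)\le1/T$. If $\chi_t=1$, the following hold.*

1. *Every unsteady edge has $P_t(e)<\mu_k$ and $\widehat P_t(e)<\mu_k$.*
2. *For every known steady edge, $\varepsilon_t(e):=P_t(e)/\widehat P_t(e)-1$ satisfies*
$$|\varepsilon_t(e)|\le4\zeta,\qquad\varepsilon_t(e)^2\le11\Big(\frac\iota{N_t(e)}+\frac{\delta_k}{P_t(e)}\Big).$$
3. *On a path of known steady edges, $\prod_e(1+\varepsilon_t(e))\in[4/5,5/4]$.*

We represent each true probability by a distribution over guesses that depends smoothly on it.

**Lemma 4.** *For each $p\in[2^{-J-1},1]$ there is a distribution $c_p$ on $\Theta$ with mean $p$, supported on $\{\theta:|\theta/p-1|\le4\zeta\}$, such that*
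$$D(c_p,c_{p'})\le\frac{10}{\zeta^2}\cdot\frac{(\sqrt p-\sqrt{p'})^2}{\sqrt{pp'}}.$$

For a node $x=(e^\circ,j)$, define
$$p_t(x)=\min\{2^{-j-1},P_t(e^\circ)\},\qquad p_t(x,e)=\begin{cases}\max\{P_t(e),2^{-j-1}\}&e\ne e^\circ,\\ \max\{P_t(e),2^{-J-1}\}&e=e^\circ.\end{cases}$$
Note that $p_t(x,e)\ge p_t(x)$. The correction to $\kappa_t$ is
$$\psi_t(x)=\sum_{e,\theta}c_{p_t(x,e)}(\theta)\,\phi_t(x,e,\theta).$$
Its coefficients are nonnegative and do not depend on the learner.

**Lemma 5.** *Suppose $\chi_t=1$, the node $x$ is steady, and $p_t(x)>0$. Then $\kappa_t(x)\psi_t(x)\le3$, and every pair $z$ at $x$ satisfies*
$$r_t(z)\le\kappa_t(x)\psi_t(x)r_t(z)+\frac{\lambda_t(z)}2+\frac{66H^3\delta_k}{p_t(x)}.$$

*Proof.* The claim is immediate at inactive nodes. Let $x=(e^\circ,j)$ be active and in layer $h$. We drop $t$ and $x$ from the notation where possible.

Consider an edge with $f(e)>0$, which is necessarily known. If $e\ne e^\circ$, then $\widehat P(e)\ge2^{-j}\ge\mu_k$. Lemma 3 then shows that $e$ is steady and $P(e)\ge2^{-j-1}$. The edge $e^\circ$ is steady by assumption, and $P(e^\circ)\ge\widehat P(e^\circ)/2\ge2^{-J-1}$. In both cases $p_t(x,e)=P(e)$.

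For $\theta$ in the support of $c_{P(e)}$, we have $|\theta/\widehat P(e)-1|\le(1+4\zeta)^2-1\le1/h$. The clipping in $\phi$ therefore has no effect. Since $c_{P(e)}$ has mean $P(e)$,
$$\psi=\sum_ef(e)\Big(\frac1h-\varepsilon(e)\Big)=1-m,\qquad m:=\sum_ef(e)\varepsilon(e).$$

Draw an open path $\omega$ to $x$ in proportion to its probability under $(\pi_t,\widehat P_t)$. Then
$$\kappa=\mathbb E_\omega\prod_{e\in\omega}(1+\varepsilon(e)),\qquad m=\mathbb E_\omega\sum_{e\in\omega}\varepsilon(e).$$
Let $y=\sum_{e\in\omega}|\varepsilon(e)|\le1/5$. We obtain $\kappa\le5/4$ and $\psi\le6/5$, which proves the first claim.

The terms of degree at least two in the product total at most $\exp(y)-1-y\le y^2$ in absolute value. Hence $\kappa=1+m+m'$ with $|m'|\le\mathbb E_\omega y^2$. Also $m^2\le\mathbb E_\omega y^2$. By Cauchy–Schwarz and Lemma 3,
$$|\kappa\psi-1|=|m'(1-m)-m^2|\le3H\sum_ef(e)\varepsilon(e)^2\le33H\Big(\iota\sum_e\frac{f(e)}{N(e)}+\frac{H\delta_k}{p_t(x)}\Big).$$
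As $|r(z)|\le2H$, this gives
$$r(z)\le\kappa\psi\, r(z)+\frac\beta2\sum_e\frac{f(e)}{N(e)}+\frac{66H^3\delta_k}{p_t(x)}.$$
If $\beta\sum_ef(e)/N(e)\le1$, this quantity is at most $\lambda(z)$ and the claim follows. Otherwise $\lambda=1$ at every pair of $x$, so $r(z)=0$ and the claim is trivial. ∎

### 3.3 Bounding regret by quadratic variation

We extend $\sigma_t$ to the labeled MDP. Let $U$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. At a node $(e,j)$, the comparator draws its action from $\sigma_t$. It also draws a fresh copy of $U$ and chooses the label
$$j'=\max\Big\{j,\ \min\big\{J,\ \lceil\log_2(1/P_t(e))+2+U\rceil\big\}\Big\}. \tag{3}$$
Let $u_t(x)$ and $u_t(z)$ be its visitation probabilities under $P_t$, counting all paths, open or not. Put
$$\bar u_t(z)=u_t(z)\mathbf 1\{x\text{ is steady}\},\qquad m_t=\sum_{x\text{ unsteady}}u_t(x),\qquad w_t(z,e,\theta)=\bar u_t(z)\,c_{p_t(x,e)}(\theta).$$
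These quantities are deterministic. Terms with $u_t(x)=0$ are omitted from sums.

**Lemma 6.** *We have $\sum_xu_t(x)/p_t(x)\le32HS$ and $m_t\le32HS\mu_k$. Moreover,*
$$\|w_1\|_1+\Gamma(w)=O\big(H^3S^3A\,(1+\Gamma(P)+\Gamma(\sigma))\big).$$

**Theorem 3.** *Algorithm 1 satisfies*
$$\mathbb E\sum_t\chi_t\big(V_t(x_1)-H-\mathcal L_t(\sigma_t)\big)\le\widetilde O\big(H^5S^3A\,L\,(1+\Gamma(P)+\Gamma(\sigma))\big).$$

*Proof.* Telescoping $V_t$ along the comparator's trajectory gives
$$V_t(x_1)-H-\mathcal L_t(\sigma_t)=\sum_zu_t(z)\big(r_t(z)+Q_t(z)-F_t(z)\big).$$
Suppose $\chi_t=1$. The unsteady nodes contribute at most $2Bm_t$.

For a pair with $\bar u_t(z)>0$, we claim that $Q_t(z)-F_t(z)\le-\lambda_t(z)$. Let $e$ be the edge of its node, and recall that $F_t(z)\ge1$.

- If $e$ is unknown, then $\lambda_t(z)=1$ and $Q_t(z)=0$, so the claim holds.
- If $e$ is known, then $\widehat P_t(e)\ge\max\{P_t(e)/2,\,2^{-J}\}$. By (3), either $j'=J$ or $2^{-j'}\le P_t(e)/2$. So $z$ is not blocked, and $Q_t(z)-F_t(z)=-\lambda_t(z)F_t(z)\le-\lambda_t(z)$.

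Let $X=\mathbb E\sum_t\chi_t\sum_z\bar u_t(z)\lambda_t(z)$. By the claim, Lemmas 5 and 6, and (2), the quantity in the theorem is at most
$$\mathbb E\sum_t\chi_t\sum_z\bar u_t(z)\kappa_t(x)\psi_t(x)r_t(z)-\frac X2+O\big(H^4SL\,\Gamma(P)\big). \tag{4}$$

Index the triples $(z,e,\theta)$ by $i$, and take $R_t(i)$ and $v_t(i)$ from Lemma 2. Since $w$ is deterministic, the first term of (4) equals $\sum_{t,i}w_t(i)R_t(i)$. Likewise, $\kappa_t\psi_t\le3$ gives $\sum_{t,i}w_t(i)v_t(i)\le60B^2LX$. Lemma 1, applied with $9\Lambda v_t(i)$, yields
$$\sum_{t,i}w_t(i)R_t(i)\le12(J+1)^2\sqrt{60\Lambda B^2L\big(\|w_1\|_1+\Gamma(w)\big)X}\le\frac X2+\widetilde O\big(H^2L(\|w_1\|_1+\Gamma(w))\big).$$
The terms $X/2$ cancel in (4), and Lemma 6 completes the proof. ∎

### 3.4 Proof of Theorem 1

It remains to compare the optimistic value with the learner's true loss.

**Lemma 7.** *Algorithm 1 satisfies*
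$$\mathbb E\sum_t\chi_t\big(H+\mathcal L_t(\pi_t)-V_t(x_1)\big)\le\widetilde O\big(H^4S^2A^2\,T/L+H^5SL\,\Gamma(P)\big).$$

*Proof of Theorem 1.* By Lemma 3, the episodes with $\chi_t=0$ contribute at most $H$ to the regret. Adding Theorem 3 and Lemma 7 gives the first bound. The second follows by substituting $L$. If the unrounded value of $L$ lies outside $[1,T]$, the second bound exceeds the trivial bound $HT$. ∎

## Appendix A: Deferred Proofs

**Proof of Lemma 1.** Extend the sequences to length $2^J$ with $R_t=v_t=0$ and $w_t=w_T$. This preserves the hypothesis and $\Gamma(w)$.

Fix $i$ and write $y_t=\sqrt{w_t(i)}$. For a dyadic interval $I$, let $a_I=\min_{t\in I}y_t$. Let $a_I^+\le a_I$ be the corresponding minimum over the parent of $I$, with $a_I^+=0$ for the root. Then
$$w_t(i)=\sum_{I\ni t}\big(a_I^2-(a_I^+)^2\big),\qquad0\le a_I^2-(a_I^+)^2\le2a_I(a_I-a_I^+).$$
Apply the hypothesis to each $I$, and then Cauchy–Schwarz over $(i,I)$:
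$$\sum_{t,i}w_t(i)R_t(i)\le2\sqrt{\sum_{i,I}(a_I-a_I^+)^2}\ \sqrt{\sum_{i,I}a_I^2\sum_{t\in I}v_t(i)}. \tag{5}$$
Each $t$ lies in $J+1$ dyadic intervals, so the last sum is at most $(J+1)\sum_{t,i}w_t(i)v_t(i)$.

We bound the other sum by standard dyadic chaining. For a dyadic interval $K$ of length at least two, let $g_K$ be the difference between the values of $y$ at the first points of its two halves. Every point of $K$ is reached from its first point by at most $J$ distinct steps of this form. Hence
$$\Big(\max_Ky-\min_Ky\Big)^2\le4J\sum_{K'\subseteq K}g_{K'}^2.$$
One child $I$ of $K$ has $a_I=a_I^+$, and the other has $a_I-a_I^+\le\max_Ky-\min_Ky$. Each $K'$ lies in at most $J$ intervals $K$. Therefore
$$\sum_I(a_I-a_I^+)^2\le w_1(i)+4J^2\sum_Kg_K^2.$$
The intervals of a given length are disjoint, so their values $g_K^2$, summed also over $i$, total at most $\Gamma(w)$. There are $J$ lengths. The first sum on the right of (5) is thus at most $\|w_1\|_1+4J^3\Gamma(w)$, which proves the lemma. ∎

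**Proof of Lemma 2.** Let $\mathbb E_t$ condition on the history before episode $t$. We first record the properties of the estimates at an active node $x$.

By the Markov property, $(1-\lambda_t(z))\mathbb E_t[I_t(z)Y_h]=\rho_t(z)Q_t(z)$. Hence $\mathbb E_t\widehat Q_t(z)=\kappa_t(x)Q_t(z)$. Since $Y_h\in[0,B]$,
$$\Big|\sum_b\pi_t(b\mid x)\widehat Q_t(x,b)\Big|\le\frac{BI_t(x)}{\widehat\rho_t(x)},\qquad\widehat Q_t(z)\le\frac{BI_t(x)}{\widehat\rho_t(x)}.$$
Because $x$ is active,
$$1/\widehat\rho_t(x)\le\min\{L,1/\widehat\rho_t(z)\}\le L\lambda_t(z). \tag{6}$$
If $\lambda_t(z)<1$, then also $1/\widehat\rho_t(z)\le L\lambda_t(z)$. In that case $\widehat Q_t(z)$ is a difference of two nonnegative terms, so $\mathbb E_t\widehat Q_t(z)^2\le2B^2L\kappa_t(x)\lambda_t(z)$. If $\lambda_t(z)=1$, then $\widehat Q_t(z)=0$. Suppressing arguments, we conclude that
$$\mathbb E_t\widehat r_t=\kappa_tr_t,\qquad\alpha_t\widehat r_t\ge-\tfrac12,\qquad\mathbb E_t\widehat r_t^{\,2}\le6B^2L\kappa_t\lambda_t. \tag{7}$$
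These relations hold trivially at inactive nodes.

Since $\sum_b\pi_t(b\mid x)\widehat r_t(x,b)=0$, the multiplicative part of the update preserves $\sum_iW_t(x,i)$. Thus $1\le W_t(x,i)\le Mt$. On every interval, each expert therefore has $\prod_t(1+\alpha_t\widehat r_t)\le M(T+1)$.

The episodes of $I$ with $\chi_t=1$ form an interval. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get
$$\sum_{t\in I}\chi_t\big(\alpha_t\widehat r_t-\alpha_t^2\widehat r_t^{\,2}\big)\le\Lambda.$$
If $\alpha_t\ne\eta\phi_t$, then $\eta\phi_t>\widehat\rho_t(x)/(4B)$. So (6) gives
$$(\eta\phi_t-\alpha_t)\kappa_tr_t\le4\eta^2\phi_t^2B^2L\kappa_t\lambda_t.$$
Take expectations, and use (7) and $\phi_t\le2$. Writing $v=\sum_{t\in I}v_t$, we obtain for every rate $\eta$ in the grid
$$\sum_{t\in I}R_t\le\Lambda/\eta+\eta v.$$

Since $\kappa_t\le L$, we have $v\le160H^2T^3$. If $v>\Lambda$, the grid therefore contains a rate between $\frac12\sqrt{\Lambda/v}$ and $\sqrt{\Lambda/v}$, which gives the claim. If $v\le\Lambda$, note that $L\lambda_t\ge1$ implies $R_t\le v_t$. Then $\sum_{t\in I}R_t\le v\le\sqrt{\Lambda v}$. ∎

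**Proof of Lemma 3.** Fix $e$ and $t$. Let $N=N_t(e)$, and let $\overline N$ be the sum of $P_\tau(e)$ over the corresponding visits to the source. For a Bernoulli variable $\xi$ with mean $q$ and any $y\ge-1/2$,
$$\mathbb E\exp(y\xi-y^2\xi)\le1+yq\le\exp(yq).$$
Successive conditioning gives $\mathbb E\exp\big(y(N-\overline N)-y^2N\big)\le1$. So $y(N-\overline N)\le y^2N+\iota$ except with probability $\exp(-\iota)$.

Take a union bound over $e$, $t$ and $y=\pm\sqrt{\iota/n}$ with $N_0\le n\le T$. With probability at least $1-1/T$, every known edge has $|N-\overline N|\le2\sqrt{\iota N}$. This is (1), whose right-hand side is at most $\zeta$.

An unsteady edge has probability at most $(1+\zeta)^2\delta_k/\zeta^2$ throughout the window, and $\delta_k>0$. Its estimate is at most $1/(1-\zeta)$ times this bound. Part 1 follows because $\zeta\le1/20$.

For a known steady edge, write $\overline P_t/\widehat P_t=1+a$ and $\overline P_t/P_t=1+b$. For $\tau$ in the window,
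$$|P_\tau(e)-P_t(e)|\le\sqrt{\delta_k}\big(\sqrt{P_\tau(e)}+\sqrt{P_t(e)}\big)\le(2+\zeta)\sqrt{\delta_kP_t(e)}.$$
Hence
$$|a|\le2\sqrt{\iota/N_t(e)}\le\zeta,\qquad|b|\le2.05\sqrt{\delta_k/P_t(e)}\le2.05\zeta.$$
Now $|\varepsilon_t(e)|=|a-b|/(1+b)\le1.12(|a|+|b|)$, which gives part 2. Part 3 follows from $4\zeta=1/(5H)$. ∎

**Proof of Lemma 4.** Draw $p\exp(\zeta U)/\mathbb E\exp(\zeta U)$. Round it at random to one of the two neighboring integer powers of $\exp(\zeta)$, preserving its mean. Let $c_p$ be the law of the result $\theta$.

We have $|\log(\theta/p)|\le3\zeta$, so $\theta\in\Theta$ and $|\theta/p-1|\le4\zeta$. Finally, $\theta$ is obtained from $\log p+\zeta U$ by a randomized map that does not depend on $p$. Lemma 8(a) and (c) give the bound on $D$. ∎

**Proof of Lemma 6.** By (3), $2^{j'}\le\max\{2^j,16/P_t(e)\}$. Along the comparator's trajectory, this implies
$$1/p_t(x_h)\le32\sum_{i\le h}1/P_t(e_i).$$
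Conditioning on the source of $e_i$ shows that $\mathbb E[1/P_t(e_i)]\le|\mathcal S_i|$. Summing over $i$ and $h$ proves the first claim. Every unsteady node has $p_t(x)<\mu_k$, which proves the second. Also $\|w_1\|_1\le H|E|$.

To bound $\Gamma(w)$, fix two episodes $t,t'$ and let $d=D(P_t,P_{t'})$. Generate the comparator's trajectory by alternately drawing an edge together with the new label, and then an action. By Lemma 8, the conditional laws of the edge and label are at distance at most $(1+10/\log^22)\,d\le22d$. Each layer of $u_t$ is a marginal of this trajectory, so
$$D(u_t,u_{t'})\le H^2\big(22d+D(\sigma_t,\sigma_{t'})\big).$$

Define $\widetilde w_t$ like $w_t$, but with $u_t$ in place of $\bar u_t$. We have $(\sqrt{p_t(x,e)}-\sqrt{p_{t'}(x,e)})^2\le d$. Lemma 8(b) and Lemma 4 therefore give
$$D(\widetilde w_t,\widetilde w_{t'})\le|E|\,D(u_t,u_{t'})+\frac{10|E|\,d}{\zeta^2}\sum_z\sqrt{\frac{u_t(z)\,u_{t'}(z)}{p_t(x)\,p_{t'}(x)}}.$$
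By Cauchy–Schwarz and the first claim, the last sum is at most $32HS$. Hence
$$\Gamma(\widetilde w)=O\big(H^3S|E|\,(\Gamma(P)+\Gamma(\sigma))\big).$$

If $t$ and $t'$ lie in the same window, the same coordinates are set to zero, so $D(w_t,w_{t'})\le D(\widetilde w_t,\widetilde w_{t'})$. Otherwise, the inequality $a\le2(\sqrt a-\sqrt b)^2+2b$ gives
$$D(w_t,w_{t'})\le2D(\widetilde w_t,\widetilde w_{t'})+2|E|(m_t+m_{t'}).$$
An increasing sequence of episodes enters and leaves each window at most once. Thus
$$\Gamma(w)\le2\Gamma(\widetilde w)+128HS|E|\sum_k\mu_k,$$
and (2) completes the proof. ∎

**Proof of Lemma 7.** In episode $t$, let $C_h=\sum_{i\ge h}(1+\ell_t(z_i))$. If $z_h$ is not blocked, then
$$C_h-G_h=C_{h+1}-G_{h+1}+\lambda_t(z_h)Y_h.$$
If it is blocked, then $C_h\le Y_h$, so $C_h-G_h\le\lambda_t(z_h)Y_h$. Unroll up to the first blocked pair and take expectations:
$$H+\mathcal L_t(\pi_t)-V_t(x_1)\le B\sum_z\rho_t(z)\lambda_t(z). \tag{8}$$

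Suppose $\chi_t=1$, and let $q_t(e)$ be the probability of traversing $e$ under $(\pi_t,P_t)$. By Lemma 3, the paths to a given layer that contain an unsteady edge have total probability at most $S\mu_k$, under either $P_t$ or $\widehat P_t$. An open path can contain an unknown edge only as its last edge. For all remaining open paths, the two probabilities agree up to a factor $5/4$. Hence
$$\sum_z\rho_t(z)\lambda_t(z)\le\sum_{e\text{ unknown}}q_t(e)+HS\mu_k+\frac54\sum_z\widehat\rho_t(z)\lambda_t(z).$$

The quantity $\sum_x\widehat\rho_t(x)\sum_ef_t(x,e)/N_t(e)$ is the sum, over open paths $\omega$ of all lengths, of their model probability times $\sum_{e\in\omega}1/N_t(e)$. The latter factor is at most $H/N_0$. Splitting the paths in the same way gives
$$\sum_z\widehat\rho_t(z)\lambda_t(z)\le\frac{|Z|}L+\frac{\beta H}{N_0}\,HS\mu_k+\frac54\beta H\sum_{e\text{ known}}\frac{q_t(e)}{N_t(e)}.$$

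Within one window, each edge is traversed at most $N_0$ times while unknown. The sum of $1/N_t(e)$ over its later traversals is at most $1+\log T$. There are at most $2T/L$ windows, and $\beta\le N_0$. Multiplying (8) by $\chi_t$, summing and taking expectations, we obtain the bound
$$O\Big(\frac{HT}L\big(|Z|+|E|N_0+|E|\beta H\log T\big)+H^3SL\sum_k\mu_k\Big).$$
The lemma follows from (2). ∎

**Proof of Corollary 1.** Hölder's inequality gives $\Gamma(P)\le T^{1-2/p}\mathrm{Var}_p(P)^{2/p}$, which proves part 1.

For part 2, let $q$ be a softmax distribution. The derivative of $\sqrt q$ in a logit direction $y$ has squared Euclidean norm equal to one quarter of the variance of $y$ under $q$. So logits that differ by $y$ give distributions with $D\le\|y\|_\infty^2/4$.

By Azuma's inequality and a union bound, with probability at least $1-1/T$ no logit changes by more than $\nu\sqrt{2\iota|t-t'|}$ between any two episodes $t,t'$. On this event, $\Gamma(P)\le\iota\nu^2T/2$. Apply Theorem 1 conditionally on the instance. The complementary event contributes at most $H$. ∎

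## Appendix B: Computational Lower Bound

We prove Theorem 2 by a reduction from Max-Cut. One endpoint of a random graph edge slightly affects the probability of reaching the other endpoint, where the loss is incurred.

**Construction.** Take a graph on $[n]$, with $n\ge3$ and $m\ge1$ edges. The MDP has horizon $n$ and actions $\pm1$. Every layer has a *live* state, and every layer after the first also has a *dead* state. Dead states lead to dead states.

Put $a=(1-\gamma)/p$ and $g=1-1/(2n)$. Let $\epsilon$ be a power of two in $[T^{-a}/4,\,T^{-a}/2]$. For each episode, independently draw a uniform graph edge $\{i,j\}$ with $i<j$ and a uniform sign $\xi$.

- At the live state of layer $i$, action $y$ leads to the next live state with probability $g+\epsilon\xi y/(2n)$. In the other layers this probability is $g$.
- In layer $j$, action $y$ has loss $(1+g^{n-j}\xi y)/2$ at the live state and $1/2$ at the dead state. All other losses are zero.

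The probability of moving from a live state to a dead state always lies in $[(1-\epsilon)/(2n),\,(1+\epsilon)/(2n)]$. Using $(\sqrt q-\sqrt{q'})^2\le(q-q')^2/(q+q')$, any two kernels satisfy
$$D(P_t,P_{t'})\le2\epsilon^2/n+\epsilon^2/n^2\le\epsilon^2.$$
Every realization therefore has $\mathrm{Var}_p(P)\le\epsilon^pT\le T^\gamma$.

**Extracting a cut.** Before episode $t$, fix the learner's random bits for that episode. Run a copy of the learner along the sequence of live states, and let $y^t\in\{\pm1\}^n$ be its actions. In the real episode, the learner follows $y^t$ as long as it remains live, and its actions at dead states do not matter.

The vector $y^t$ is independent of the current draw of $(i,j,\xi)$, even if all earlier draws have been revealed. Given $y^t=y$ and $\{i,j\}$, the expected loss is
$$\frac12+\frac12\,\mathbb E_\xi\Big[g^{n-j}\xi y_j\cdot g^{j-2}\Big(g+\frac{\epsilon\xi y_i}{2n}\Big)\Big]=\frac12+\frac{\epsilon g^{n-2}}{4n}\,y_iy_j.$$
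The sum of $y_iy_j$ over the graph edges is $m-2\,\mathrm{cut}(y)$, and $g^{n-2}\ge1/2$. Averaged over the instance, the regret against the Markov policy that plays a maximum cut is thus at least
$$\frac\epsilon{4nm}\sum_{t=1}^T\mathbb E\big[\mathrm{OPT}-\mathrm{cut}(y^t)\big].$$

By assumption, this is at most $q(n)T^{1-a-c}$ for some polynomial $q$. Choose $T=\mathrm{poly}(n)$ with $T^c\ge32nm\,q(n)$. For a uniformly random $t$, we then have $\mathbb E[\mathrm{OPT}-\mathrm{cut}(y^t)]\le1/2$. The difference is a nonnegative integer, so $y^t$ is a maximum cut with probability at least $1/2$.

The interaction can be simulated in polynomial time with exponentially small sampling error, and the size of a cut can be checked exactly. Hence Max-Cut is in $\mathsf{RP}$. ∎

## Appendix C: Auxiliary Lemmas

For continuous distributions, $D$ is defined by the corresponding integral.

**Lemma 8.** *The following hold.*

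*(a) Applying a common randomized map to two distributions does not increase $D$.*

*(b) For scalars $u,u'\ge0$ and distributions $c,c'$,*
$$D(uc,u'c')=(\sqrt u-\sqrt{u'})^2+\sqrt{uu'}\,D(c,c').$$
*Consequently, the distance between the laws of two sequentially generated vectors is at most the sum, over the steps, of the largest distance between their conditional laws given a common history.*

*(c) For $p,p',s>0$, the laws of $\log p+sU$ and $\log p'+sU$ are at distance at most*
$$\frac{10}{s^2}\cdot\frac{(\sqrt p-\sqrt{p'})^2}{\sqrt{pp'}}.$$

*Proof.* Part (a) is the data processing inequality for the Hellinger distance.

The identity in (b) follows by expanding the squares. For the consequence, sum the identity over histories, use $\sum\sqrt{uu'}\le1$, and induct on the number of steps.

For (c), the square root of the density of $U$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The laws of $U$ and $U+y$ are therefore at distance at most $\pi^2y^2/4$. Take $y=\log(p/p')/s$, and apply $|\log(a/b)|\le|a-b|/\sqrt{ab}$ with $a=\sqrt p$ and $b=\sqrt{p'}$. ∎
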